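# The optimal order of convergence of HKM predictor–corrector methods for the nondegenerate monotone semidefinite linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The paths underlying the HKM search direction can have unbounded derivatives at a solution of a monotone semidefinite linear complementarity problem (SDLCP). Sim and Zhao regarded this as evidence that HKM interior point methods converge slowly. We determine how slowly. We consider feasible methods with a common primal-dual step length in $(0,1]$, whose steps are predictors (centering parameter $\sigma\in[0,3/4]$) or correctors ($\sigma=1$), taken in any order. We construct a semidefinite program of order 7 with a unique, strictly complementary solution, on which every such method, started on the central path near the solution, needs $3\log_2\log(1/\varepsilon)-O(1)$ steps to reduce the gap to $\varepsilon$. No neighborhood of the central path is imposed. Conversely, on every strictly feasible monotone SDLCP with a unique, strictly complementary solution, $3\log_2\log(1/\varepsilon)+O(1)$ steps suffice from such a start. The optimal order per Newton step is therefore $2^{1/3}$. When all $\sigma\in[0,1]$ are allowed, a variant of the example limits the order to $\sqrt2$ from certain starting points arbitrarily close to the central path.

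## 1 Introduction

### 1.1 What do the underlying paths say about local convergence?

On a nondegenerate linear program, a primal-dual interior point method (IPM) can square the duality gap at every Newton step [14]. In semidefinite programming (SDP), and more generally for the monotone SDLCP, the situation depends on the search direction. The AHO direction comes from Newton's method for a fixed smooth system [2] and admits quadratically convergent algorithms [5]. For the HKM direction, the scaling matrix degenerates at the solution.

Kojima, Shida and Shindoh [4] gave an example indicating that HKM iterates have to approach the solution tangentially to the central path. They proved superlinear convergence for an algorithm that enforces this; see also [10]. Sim and Zhao [12] studied the integral curves of the affine scaling direction field on the same example. They showed that these off-central paths have unbounded derivatives at the solution unless they lie in a special subset, and inferred that fast local convergence should not be expected in general. Their theorems concern the paths, and give no bound on the iterates of an algorithm.

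Several positive results limit what such a bound can say. Yamashita and Yabe [13] proved two-step superlinear convergence for the HKM and NT directions. Sim [11] proved superlinear convergence on feasibility problems from suitable starting points. For the NT direction, assuming strict complementarity but not nondegeneracy, Luo, Sturm and Zhang [7] obtained order $2/(1+2^{-r})$ for one predictor and $r$ correctors, which is below $1.17$ per step. Ji, Potra and Sheng [3] obtained quadratic convergence with two correctors whose scaling matrices have bounded condition numbers. This condition excludes the HKM direction in general. The recent higher-order method in [8] uses the AHO direction.

The closest lower bound that we know is due to Monteiro and Wright [9]. It excludes superlinear convergence for a broad class of methods on linear complementarity problems that have no strictly complementary solution. We know of no earlier bound on the order attainable by HKM methods, with freely chosen parameters, when all the usual regularity conditions hold.

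### 1.2 Which algorithms are covered?

A step is specified by a centering parameter $\sigma\in[0,1]$ and a step length $\alpha\in(0,1]$. We call it a predictor if $\sigma\le 3/4$ and a corrector if $\sigma=1$. The parameters may be chosen by any rule, even one that knows the solution. The iterates need only be strictly feasible. We count Newton steps, so each corrector costs as much as a predictor.

### 1.3 Main results

Our study has two parts: (a) a convergence rate that is always attainable, and (b) an example on which it cannot be improved.

In the first part, we consider a strictly feasible monotone SDLCP with a unique, strictly complementary solution. Starting from a central point with small gap, each cycle of one predictor and two correctors squares the gap, up to a constant factor (Theorem 2.1).

In the second part, we construct a fixed SDP with these properties. Every sequence of predictors and correctors that starts at a central point with small gap $\mu_0$ satisfies
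$$\log(1/\mu_k)\le C\,2^{k/3}\log(1/\mu_0),$$
with $C$ independent of the sequence (Theorem 3.1). Thus three Newton steps per squaring are sufficient and, on average, necessary. For unrestricted $\sigma\in[0,1]$ we prove the weaker bound $\sqrt2$ on the order, for a variant of the example and suitable off-central starting points (Theorem 3.2).

### 1.4 Notations and common definitions

We denote the symmetric $n\times n$ matrices by $\mathcal S^n$, the trace inner product by $\bullet$, and the Frobenius norm by $\|\cdot\|$. The symbol $\oplus$ forms block diagonal matrices. The notation $f=O(g)$ means $\|f\|\le Cg$. For nonnegative quantities, $f=\Theta(g)$ means $f=O(g)$ and $g=O(f)$. The letters $c,C$ denote positive constants, whose dependence is specified where they are used. The *order* of a positive sequence $\mu_k\to0$ is $\limsup_k(\log(1/\mu_k))^{1/k}$.

## 2 Definition and basic properties of HKM sequences

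The SDLCP asks for $X,Y\in\mathcal S^n$ such that
$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0, \tag{1}$$
where $A,B:\mathcal S^n\to\mathbb R^{n(n+1)/2}$ are linear. A pair is *strictly feasible* if it satisfies the linear equation and $X,Y\succ0$. Its gap is $\mu=X\bullet Y/n$, and it is *central* if $XY=\mu I$. Let $\mathcal N=\{(U,V):A(U)+B(V)=0\}$.

**Assumption 2.1**

(a) $U\bullet V\ge0$ for all $(U,V)\in\mathcal N$.

(b) There is a strictly feasible pair.

(c) Problem (1) has exactly one solution $(X^*,Y^*)$, and $X^*+Y^*\succ0$.

For an SDP, (c) amounts to strict complementarity together with primal and dual nondegeneracy [1].

The HKM direction with centering parameter $\sigma$ is the solution $(\Delta X,\Delta Y)\in\mathcal N$ of
$$\Delta Y+\tfrac12\left(X^{-1}\Delta X\,Y+Y\Delta X\,X^{-1}\right)=\sigma\mu X^{-1}-Y. \tag{2}$$
Under (a) and (b), this direction exists and is unique, and there is a unique central pair for each $\mu>0$ [6]. Equation (2) is invariant under the congruences $(X,Y)\mapsto(PXP^T,P^{-T}YP^{-1})$. Interchanging $X$ and $Y$ gives the direction called dual HKM in [12], so all our results have counterparts for that direction.

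**Definition 2.1** An *HKM sequence* is a sequence of strictly feasible pairs satisfying
$$(X^{k+1},Y^{k+1})=(X^k,Y^k)+\alpha_k(\Delta X^k,\Delta Y^k),\qquad 0<\alpha_k\le1,$$
where the direction solves (2) for some $\sigma_k\in[0,1]$. It is a *predictor–corrector sequence* if $\sigma_k\in[0,3/4]\cup\{1\}$ for all $k$.

When discussing one step, we drop the index $k$ and mark the new values by a subscript $+$.

**Theorem 2.1** *Under Assumption 2.1, there are $K,\bar\mu>0$ with the following property. Start from a strictly feasible pair with $\mu_0\le\bar\mu$ and $\|X^0Y^0-\mu_0I\|\le\mu_0^2$. Repeatedly take one step with $(\sigma,\alpha)=(0,1-K\mu)$ and two steps with $(\sigma,\alpha)=(1,1)$. Then all iterates are strictly feasible, $3K\mu_0<1$, and*
$$\mu_{3j+3}\le3K\mu_{3j}^2\qquad(j\ge0).$$

*Proof* The implied constants in this proof depend only on the problem. After a congruence, $X^*=I\oplus0$ and $Y^*=0\oplus I$. We partition all matrices accordingly.

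Suppose $(U,V)\in\mathcal N$ and $UY^*+X^*V=0$. Then $V_{11}=0$, $U_{22}=0$ and $V_{12}=-U_{12}$. Monotonicity gives $U_{12}=0$. Hence $(X^*+sU,Y^*+sV)$ solves (1) for small $s$, and so $U=V=0$. Therefore
$$\|(U,V)\|=O(\|UY+XV\|)\qquad\text{on }\mathcal N, \tag{3}$$
uniformly for $(X,Y)$ near the solution.

Fix a strictly feasible $(\bar X,\bar Y)$. Monotonicity gives $X\bullet\bar Y+\bar X\bullet Y\le\bar X\bullet\bar Y+n\mu$ for every feasible pair. Feasible pairs with $\mu\to0$ are thus bounded, and they tend to the unique solution. Applying (3) at the midpoint of $(X,Y)$ and $(X^*,Y^*)$ shows that their distance is $O(\|XY\|)$.

Put $\mathcal E=XY-\mu I$. Suppose $\|\mathcal E\|\le\beta\mu$ and $\mu\le\beta$, where $\beta$ is a small constant. Then $(X,Y)=(X^*,Y^*)+O(\mu)$ and $X_{22}=\mu(I+O(\beta))$. The symmetric matrix $X^{-1}=Y(XY)^{-1}$ is $O(1/\mu)$, and its first block row and column are $O(1)$. By (2),
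$$R:=XY+\Delta X\,Y+X\Delta Y-\sigma\mu I=\Omega X^{-1},\qquad \Omega=\tfrac12(\Delta X\,\mathcal E^T-\mathcal E\,\Delta X). \tag{4}$$
The matrix $\Omega$ is skew-symmetric, and $R=O(\|\Delta X\|\,\|\mathcal E\|/\mu)$. For small $\beta$, (3) now gives $(\Delta X,\Delta Y)=O(\|XY-\sigma\mu I\|)$. Moreover,
$$X_+Y_+=(1-\alpha)XY+\alpha(\sigma\mu I+R)+\alpha^2\Delta X\Delta Y. \tag{5}$$

*The predictor.* If $\|\mathcal E\|\le\mu^2$, the direction is $O(\mu)$ and $R=O(\mu^2)$. The right side of (5) is $(1-\alpha)\mu I+O(\mu^2)$, uniformly for $\alpha\in[0,1]$. For large $K$ it is nonsingular for all $\alpha\in[0,1-K\mu]$, so positive definiteness is preserved. Taking $K$ large in terms of $\beta$, we obtain $\mu_+\le2K\mu^2$ and $\|\mathcal E_+\|\le\beta\mu_+$.

*The first corrector.* The direction is $O(\beta\mu)$. Hence $\Omega=O(\beta^2\mu^2)$, $R=O(\beta^2\mu)$, and $R_{11},R_{21}=O(\beta^2\mu^2)$. By (5), positive definiteness is preserved, and
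$$\mu_+=\mu+O(\beta^2\mu^2),\qquad \mathcal E_+=R+O(\beta^2\mu^2).$$
In particular, $\|\mathcal E_+\|\le\beta\mu_+$. Since $Y_+\mathcal E_+$ is symmetric and $Y_+=Y^*+O(\mu)$, we have $R_{22}-R_{22}^T=O(\beta^2\mu^2)$. Since $R_{21}X_{12}+R_{22}X_{22}=\Omega_{22}$ is skew-symmetric, we also have
$$R_{22}+R_{22}^T=O(\beta\|R_{22}\|+\beta^2\mu^2).$$
Thus all blocks of $R$ and $\mathcal E_+$, except possibly the $(1,2)$ blocks, are $O(\beta^2\mu^2)$.

*The second corrector.* The same estimates hold again. In addition, we now know that $\mathcal E_{11},\mathcal E_{21},\mathcal E_{22}=O(\beta^2\mu^2)$. The $(2,2)$ block of the definition of $R$ gives $\Delta X_{22}=O(\beta\mu^2)$, and therefore
$$2\Omega_{12}=\Delta X_{11}\mathcal E_{21}^T+\Delta X_{12}\mathcal E_{22}^T-\mathcal E_{11}\Delta X_{12}-\mathcal E_{12}\Delta X_{22}=O(\beta^2\mu^3).$$
By (4), $R_{12}=O(\beta^2\mu^2)$ as well. Hence $\|\mathcal E_+\|\le\mu_+^2$ if $\beta$ is small.

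Choose $\beta$, then $K$, and then $\bar\mu$. The cycle restores the starting hypothesis and ends with gap at most $3K\mu^2<\mu$, where $\mu$ is its initial gap. □

*Remark 2.1* The argument for (3) also applies to the symmetric part of $UY+XV$. Near the solution, a full AHO step with $\sigma=K\mu$, from a pair with $XY+YX\succ0$, therefore gives $X_+Y_++Y_+X_+=2K\mu^2I+O(\mu^2)$. For that direction, one step per squaring is enough.

## 3 Limiting behavior of HKM sequences

We now show that the rate in Theorem 2.1 is best possible. Let $\kappa>0$ be small and let $\gamma\in\{0,\kappa^2\}$. We use the matrices
$$X=\begin{pmatrix}1&a\\a&x\end{pmatrix}\oplus(u)\oplus\begin{pmatrix}1&a_2\\a_2&x_2\end{pmatrix}\oplus\begin{pmatrix}1&a_3\\a_3&x_3\end{pmatrix},$$
$$Y=\begin{pmatrix}y&b\\b&t\end{pmatrix}\oplus(v)\oplus\begin{pmatrix}y_2&b_2\\b_2&1\end{pmatrix}\oplus\begin{pmatrix}y_3&b_3\\b_3&1\end{pmatrix},$$
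and the primal-dual pair
$$(\mathcal P)\quad\min\ x+u+x_2+x_3\quad\text{subject to}\quad a_2=\frac{x}{\sqrt2},\quad a_3=\frac{a-\gamma(u-x)}{\sqrt\kappa},\quad X\succeq0,$$
$$(\mathcal D)\quad\max\ -y-y_2-y_3\quad\text{subject to}\quad b_3=-\sqrt\kappa\,b,\quad t=1-\sqrt2\,b_2+2\gamma b,\quad v=1-2\gamma b,\quad Y\succeq0.$$

The choice $a=0$, $x=u=x_2=x_3=1$, $Y=I$ is strictly feasible. Every feasible pair satisfies
$$7\mu=X\bullet Y=x+u+x_2+x_3+y+y_2+y_3. \tag{6}$$
Hence the only solution is $X^*=\operatorname{diag}(1,0,0,1,0,1,0)$, $Y^*=I-X^*$.

To view this as an SDP on all of $\mathcal S^7$, consider each position $(i,j)$ outside the blocks. Impose $Y_{ij}=0$ if $Y^*_{ii}=Y^*_{jj}=1$, impose $X_{ij}=0$ otherwise, and leave the entry of the other matrix free. The solution remains unique, so Assumption 2.1 holds. By their uniqueness, the central pairs are block diagonal, and so are the directions at block diagonal pairs. As for every SDP, $\Delta X\bullet\Delta Y=0$, and thus
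$$\mu_+=(1-\alpha+\alpha\sigma)\mu.$$

We first express an HKM step on a $2\times2$ block in convenient coordinates.

**Lemma 3.1** *For blocks $\left(\begin{smallmatrix}1&a\\a&x\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}y&b\\b&t\end{smallmatrix}\right)$, with the entry $1$ held fixed, define*
$$p=x-a^2,\quad \xi=at+b,\quad \pi=pt,\quad \eta=y+2ab+a^2t,\quad E=\pi-\eta,$$
$$\delta=\Delta x-2a\Delta a,\qquad \rho=-\delta/p,\qquad \psi=1-\rho/2.$$
*Then*
$$\pi\rho=\pi-\sigma\mu+\xi\Delta a+p\Delta t, \tag{7}$$
$$\Delta b+a\Delta t+t\Delta a=-\psi\xi+\frac{E}{2p}\Delta a, \tag{8}$$
*and*
$$\begin{aligned}
p_+&=(1-\alpha\rho)p-\alpha^2(\Delta a)^2,\\
\xi_+&=(1-\alpha\psi)\xi+\alpha\Delta a\left(\frac{E}{2p}+\alpha\Delta t\right),\\
\pi_+&=(1-\alpha)\pi+\alpha\sigma\mu-\alpha\xi\Delta a+\alpha^2\left(\delta\Delta t-t_+(\Delta a)^2\right),\\
E_+&=(1-\alpha)E+\alpha^2\delta\Delta t-2\alpha\xi_+\Delta a.
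\end{aligned} \tag{9}$$

*Proof* The congruence with $P=\left(\begin{smallmatrix}1&0\\-a&1\end{smallmatrix}\right)$ takes the blocks of $X$, $Y$ and $\Delta X$ to
$$\begin{pmatrix}1&0\\0&p\end{pmatrix},\qquad\begin{pmatrix}\eta&\xi\\\xi&t\end{pmatrix},\qquad\begin{pmatrix}0&\Delta a\\\Delta a&\delta\end{pmatrix}.$$
In these coordinates, the $(2,2)$ and $(1,2)$ entries of (2) are (7) and (8). The $(1,1)$ entry is
$$\Delta y+2a\Delta b+a^2\Delta t=\sigma\mu-\eta-\xi\Delta a.$$
Expanding the definitions at the new point gives the first three formulas in (9), as well as
$$\eta_+=(1-\alpha)\eta+\alpha\sigma\mu-\alpha\xi\Delta a+2\alpha\xi_+\Delta a-\alpha^2t_+(\Delta a)^2.$$
Subtracting this from $\pi_+$ gives the last formula. □

Call a strictly feasible block diagonal pair *balanced* if $\xi=E=0$ in each of its last two blocks. Central pairs are balanced. Since $\Delta t=0$ in those blocks, (9) shows that HKM steps preserve this property. A balanced pair has $b_2=-a_2$ and $b_3=-a_3$, and therefore
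$$a=\kappa b+\gamma(u-x),\qquad t=1+x+2\gamma b,\qquad v=1-2\gamma b. \tag{10}$$

From now on, the symbols of Lemma 3.1 refer to the first block. The quantity $\xi$ plays a role like that of $y_1+y_2$ in the example of [12]. We will show that predictors create a positive $\xi$ when $\gamma>0$, and that the permitted steps cannot cancel it.

Put
$$D=\pi-\mu,\qquad F=uv-\mu,\qquad S=D-\kappa\xi^2.$$
We record the second-order errors of earlier steps in two nonnegative numbers $M,N$, updated by
$$M_+=(1-\alpha)M+\alpha^2\delta^2,\qquad N_+=(1-\alpha)N+\alpha\kappa\xi^2. \tag{11}$$
With $G=M+N$ and $\theta=\sqrt\kappa-p$, consider the conditions
$$|D-M|,\ |E-M|\le2N+\theta G,\qquad |F|\le\theta G,\qquad S\ge(\tfrac15-\theta)G, \tag{12}$$
$$\kappa p\xi\le\theta G, \tag{13}$$
$$W:=\xi-\gamma pM-\kappa N\ge0. \tag{14}$$
They hold at a central pair with $M=N=0$.

**Proposition 3.1** *Let $\kappa$ be sufficiently small. Suppose a balanced pair with $\mu\le\kappa^4$ satisfies (12)–(14). Take an HKM step to a strictly feasible pair, with $\alpha\in(0,1]$ and $\sigma\in[0,1]$. If $\gamma>0$, assume also that $\sigma\notin(3/4,1)$. Then (12)–(14) hold after the step. Furthermore,*
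$$p=\Theta(\mu),\qquad \kappa\xi^2=O(G),\qquad G=O(\mu), \tag{15}$$
$$\rho\ge0,\qquad |\delta|=p\rho=\Theta\big((1-\sigma)\mu+G\big), \tag{16}$$
$$W_+\ge(1-\alpha)W+c\,\alpha\left(\rho\xi+\gamma M^2/p\right). \tag{17}$$
*All constants here are absolute.*

*Proof* No implied constant in this proof depends on $\kappa$.

By (6), (10) and positive definiteness, we have $x,u,y=O(\mu)$, $a,b,\xi=O(\sqrt\mu)$ and $t,v=1+O(\sqrt\mu)$. The same bounds hold after the step. From (12) we get $G/6\le S\le D=O(G)$ and $E,F=O(G)$. Also $\mu\le\pi\le7\mu$, because $D\ge0$ and the first block contributes $\pi+\eta$ to $X\bullet Y$. This proves (15).

By (14), $\xi\ge0$. The identity $\xi=(1+\kappa t)b+\gamma t(u-x)$ gives $a,b=O(\xi+\gamma p)$.

*Step 1: the direction.* Let
$$\Lambda=\kappa\xi(1+|\rho|)+\gamma(G+p|\delta|).$$
Then $a\delta,b\delta=O(\Lambda)$. By (10), $\Delta t=\delta+2a\Delta a+2\gamma\Delta b$. Substituting this in (8) gives
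$$\Delta b=-\psi\xi+O(\Lambda+|\Delta a|).$$
The scalar block of (2) is $v\Delta u+u\Delta v=\sigma\mu-uv$. Combine it with (7), using $t-v=p+a^2+4\gamma b$. This gives
$$\begin{aligned}
v(\Delta u-\Delta x)&=D-F+\xi\Delta a+p\Delta t-u\Delta v+(t-v)\delta-2av\Delta a\\
&=D-F+2p\delta+O(\Lambda+|\Delta a|).
\end{aligned}$$
Insert both estimates in $\Delta a=\kappa\Delta b+\gamma(\Delta u-\Delta x)$. For small $\kappa$ we get $\Delta a=O(\Lambda)$, and then
$$\begin{gathered}
\Delta a=-\kappa\psi\xi+\gamma(D-F+2p\delta)+O(\kappa\Lambda),\\
\Delta t=\delta+O(\kappa\Lambda),\qquad \Delta v=O(\kappa\Lambda).
\end{gathered} \tag{18}$$

By (13) and (15), both $\xi\Lambda$ and $p\Lambda$ are $O(G+p|\rho|)$. Thus (7) becomes
$$\pi\rho=(1-\sigma)\mu+S+O(\kappa)(G+p|\rho|).$$
This proves (16). Since $\mu+S=\pi-\kappa\xi^2=\pi(1+O(\kappa))$, it also shows that
$$\rho\le1+O(\kappa),\qquad\text{and}\qquad\rho\ge\tfrac15\ \text{ if }\sigma\le\tfrac34. \tag{19}$$
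Using (13), (16) and the scalar block of (2), we obtain
$$G=O(|\delta|),\qquad \kappa\xi=O(\rho),\qquad \Lambda=O(\kappa\xi+\kappa^2|\delta|),\qquad \Delta u=O(|\delta|). \tag{20}$$

*Step 2: condition (14).* By (12) and (18),
$$\Delta a=O(\kappa\xi)+\gamma\left[M+2p\delta+O(N)+O(\sqrt\kappa)(M+p|\delta|)\right],$$
$$\frac E{2p}+\alpha\Delta t=\frac M{2p}+\alpha\delta+O\!\left(\frac Np+\kappa^2\xi\right)+O(\sqrt\kappa)\left(\frac Mp+\alpha|\delta|\right).$$
The expression in square brackets is $O(p\rho)$, and the second line is $O(\rho)$. Also $\gamma N\le\kappa\xi$ by (14). Set
$$\Sigma=M^2/p+M|\delta|+\alpha p\delta^2.$$
Multiplying the two lines and using (9), we obtain
$$\xi_+=(1-\alpha)\xi+\left(\tfrac12+O(\kappa)\right)\alpha\rho\xi+\alpha\gamma\left[(M+2p\delta)\left(\frac M{2p}+\alpha\delta\right)+O(\sqrt\kappa\,\Sigma)\right]. \tag{21}$$

We combine (21) and (11) with the three relations
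$$p_+\le(1-\alpha\rho)p,\qquad \kappa^2\xi^2=O(\kappa\rho\xi),\qquad \rho\xi=\rho(W+\kappa N)+\gamma M|\delta|.$$
The result is
$$W_+\ge(1-\alpha)W+\tfrac13\alpha\rho(W+\kappa N)+\alpha\gamma\left(Q-C\sqrt\kappa\,\Sigma\right), \tag{22}$$
where
$$\begin{aligned}
Q&=\frac{M^2}{2p}-\left(2\alpha-\tfrac12\right)M|\delta|+\alpha(1+\alpha\rho)p\delta^2\\
&=\frac{\left(M-\frac32\alpha p|\delta|\right)^2}{2p}+\left(\rho-\tfrac18\right)\alpha^2p\delta^2+(1-\alpha)\left(\tfrac12M|\delta|+\alpha p\delta^2\right).
\end{aligned}$$

If $\sigma\le3/4$, then $\rho\ge1/5$. The first two terms of the last expression sum to at least $c(M^2/p+\alpha M|\delta|+\alpha^2p\delta^2)$. Adding the third term gives $Q\ge c\Sigma$.

If $\sigma=1$, then $|\delta|=O(G)$, so $M|\delta|=O(M^2+MN)=O(p\Sigma+p\rho N)$. The first expression for $Q$ gives
$$Q\ge\tfrac12\Sigma-2M|\delta|\ge\tfrac13\Sigma-Cp\rho N.$$

In either case, and for every $\sigma$ if $\gamma=0$, (22) implies
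$$W_+\ge(1-\alpha)W+\tfrac14\alpha\rho(W+\kappa N)+c\,\alpha\gamma\Sigma.$$
This proves (17), and hence (14) after the step.

*Step 3: conditions (12) and (13).* Let
$$T=G_+-(1-\alpha)G=\alpha^2\delta^2+\alpha\kappa\xi^2.$$
Write $\mathcal R$ for any quantity that is $O(\kappa)(T+\alpha|\delta|G)$. We have $G=O(|\delta|)$ and $\alpha|\delta|\le p-p_+$, so
$$\alpha|\delta|G\le CT+(p-p_+)(1-\alpha)G.$$
For small $\kappa$, it follows that
$$\theta_+G_+-(1-\alpha)\theta G=\theta_+T+(p-p_+)(1-\alpha)G\ge\tfrac12\sqrt\kappa\,T+|\mathcal R|. \tag{23}$$

By (13) and the inequality $\xi G\le\xi^2+G^2$, we have $\alpha\gamma\xi(G+p|\delta|)=\mathcal R$. Hence (18) and (20) give
$$\alpha\xi\Delta a=-\alpha\kappa\psi\xi^2+\mathcal R,\qquad \alpha^2\delta\Delta t=\alpha^2\delta^2+\mathcal R,$$
$$\alpha^2(\Delta a)^2=\mathcal R,\qquad \alpha^2\Delta u\Delta v=\mathcal R.$$
Also $\xi_+=(1-\alpha\psi)\xi+O(\alpha|\Delta a|)$. Substituting in (9), and using the scalar block for $F$, we get
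$$\begin{aligned}
D_+-(1-\alpha)D&=\alpha^2\delta^2+\psi\,\alpha\kappa\xi^2+\mathcal R,\\
E_+-(1-\alpha)E&=\alpha^2\delta^2+2\psi(1-\alpha\psi)\,\alpha\kappa\xi^2+\mathcal R,\\
F_+-(1-\alpha)F&=\mathcal R,\\
S_+-(1-\alpha)S&=\alpha^2\delta^2+(3\psi-1-\alpha\psi^2)\,\alpha\kappa\xi^2+\mathcal R.
\end{aligned}$$
By (16) and (19), $\frac12-O(\kappa)\le\psi\le1$. The coefficients of $\alpha\kappa\xi^2$ in the first two lines therefore lie in $[0,2]$, and that in the last line is at least $1/5$. Together with (11) and (23), this proves (12) after the step.

Finally, $\alpha\gamma p\Sigma=\mathcal R$, $\xi_+\ge0$ and $0<p_+\le(1-\alpha\rho)p$. Thus (21) gives
$$p_+\xi_+\le(1-\alpha)(1-\alpha\rho)p\xi+\alpha|\delta|\xi+\mathcal R=(1-\alpha)p\xi+\alpha^2|\delta|\xi+\mathcal R.$$
Since $\kappa\alpha^2|\delta|\xi\le\frac12\sqrt\kappa\,T$, inequality (23) proves (13) after the step. □

We now fix $\kappa$ so that Proposition 3.1 holds. Constants may depend on $\kappa$ from here on, and $f\gtrsim g$ means $f\ge cg$. Call a step *long* if $\mu_+<\mu/2$, and *short* otherwise. Put
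$$z=\xi+\gamma G^2/\mu.$$

**Proposition 3.2** *Under the hypotheses of Proposition 3.1, we have $\mu\gtrsim G\gtrsim z^2$, and every step satisfies*
$$G_+\gtrsim G^2+z^2,\qquad z_+\gtrsim(z+\gamma G)G/\mu. \tag{24}$$
*A long step also satisfies*
$$G_+\gtrsim\mu^2+z^2,\qquad z_+\gtrsim z. \tag{25}$$

*Proof* The first assertion follows from (15).

Suppose $\alpha\le1/2$. Each of $M,N,W,\mu$ keeps at least half its value, and so $p_+\gtrsim p$. By the definition of $W$, we have $\xi_+\gtrsim\xi$. Hence $G_+\gtrsim G$ and $z_+\gtrsim z$, which imply (24).

Suppose $\alpha>1/2$. By (11), $G_+\gtrsim\delta^2+\xi^2$. By (14) and (16), $\rho\xi\gtrsim N^2/\mu$. Thus (17) gives $z_+\gtrsim\rho\xi+\gamma G^2/\mu$. Now (24) follows from $|\delta|\gtrsim G$. A long step has $\alpha>1/2$ and $\sigma<1/2$, so $\rho\gtrsim1$, and (25) follows. □

We can now prove the main theorem.

**Theorem 3.1** *Let $\gamma=\kappa^2$. There is a constant $C$ such that every predictor–corrector sequence for $(\mathcal P)$–$(\mathcal D)$ that starts at a central pair with $\mu_0\le\kappa^4$ satisfies*
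$$\log(1/\mu_k)\le C\,2^{k/3}\log(1/\mu_0)\qquad(k\ge0).$$

*Proof* Start with $M=N=0$. By induction, Proposition 3.2 applies at every step. Put
$$m=\log(1/\mu),\qquad g=\log(1/G),\qquad s=\log(1/z).$$
These are positive because $\kappa$ is small. The values $g=s=+\infty$ occur only before the first predictor. The sequence $m_k$ is nondecreasing. Up to bounded additive errors, Proposition 3.2 and the definition of $z$ give
$$\begin{array}{ll}
\text{always:}& m\le g\le2s,\qquad s\le2g-m;\\[2pt]
\text{long step:}& g_+\le2\min(m,s),\qquad s_+\le s;\\[2pt]
\text{short step:}& m_+\le m,\qquad g_+\le2\min(g,s),\qquad s_+\le\min(g,s)+g-m.
\end{array} \tag{26}$$

Let $r=2^{1/3}$ and
$$\Phi(m,s)=\min\{3m+3s,\ 7m+s,\ 10m\}.$$
Suppose that $j\ge1$ long steps, followed by $i\ge1$ short steps, lead from $(m,s)$ to $(m',s')$. We claim that
$$\Phi(m',s')\le r^{i+j}\Phi(m,s)+O(i+j). \tag{27}$$
In proving this, we omit additive errors $O(i+j)$. No larger errors arise, because only the inequalities $s_+\le s$ and $m_+\le m$ are iterated an unbounded number of times.

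*The long steps.* Let $\bar g,\bar s$ be the values after these steps. Put
$$h=\min(\bar g,\bar s),\qquad L_1=h+\bar g,\qquad L_2=3h+\bar g.$$
If $j=1$, then $h\le\min(s,2m)$ and $\bar g\le2\min(m,s)$.

If $j\ge2$, let $m_1,s_1$ be the values after the first long step. By (26), $s_1\le s$ and $s_1\le4m-m_1\le3m$. Therefore
$$\Phi(m,s_1)\le\Phi(m,s),\qquad h\le s_1,\qquad\bar g\le2s_1.$$
For $j=2,3$ we also have $\bar g\le2^{j-1}m_1\le2^{j-1}(4m-s_1)$.

A ratio of positive piecewise linear functions is monotone between consecutive breakpoints. Evaluating our bounds at those points gives the following table.

| $j$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| bound on $L_1/\Phi(m,s)$ | $1/2$ | $2/3$ | $24/29$ | $9/10$ |
| bound on $L_2/\Phi(m,s)$ | $8/9$ | $10/9$ | $40/29$ | $3/2$ |

For $j=1$, the two maxima occur at $s=m$ and $s=2m$. In the other columns they occur at $s_1=2m$, $s_1=8m/3$ and $s_1=3m$, respectively. Since $r^2>1.58$, $r^3=2$, $r^4>2.51$ and $r^5>3.17$, in all cases
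$$3L_1\le r^{j+1}\Phi(m,s),\qquad \tfrac94L_2\le r^{j+2}\Phi(m,s). \tag{28}$$

*The short steps.* Let $g^{(l)},s^{(l)}$ be the values after $l$ of these steps. By (26), $s^{(1)}\le L_1-m'$ and $g^{(1)}\le2h$. Also
$$s^{(l+1)}\le s^{(l)}+g^{(l)}-m',\qquad g^{(l+1)}\le2s^{(l)}.$$
Hence
$$s^{(2)}\le L_2-2m',\qquad s^{(3)}\le L_2+2L_1-5m',\qquad s^{(4)}\le3L_2+2L_1-10m'.$$
The function $\Phi$ is at most any convex combination of its three linear pieces. Thus
$$\Phi(m',s')\le\begin{cases}
3(m'+s')\le3L_1,&i=1,\\[2pt]
\frac94(2m'+s')\le\frac94L_2,&i=2,\\[2pt]
\frac97(5m'+s')\le\frac97(L_2+2L_1),&i=3,\\[2pt]
\frac{10}{13}(10m'+s')\le\frac{10}{13}(3L_2+2L_1),&i=4,\\[2pt]
10m'\le\frac{20}3L_1,&i\ge5.
\end{cases}$$
The last line uses $m'\le\bar g\le2h$. Claim (27) now follows from (28) and
$$\tfrac47r^2+\tfrac67r<1.99<r^3,\qquad \tfrac{10}{13}\left(\tfrac43r^2+\tfrac23r\right)<2.28<r^4,\qquad \tfrac{20}9r<r^5.$$

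*Summation.* Let $k_0<k_1<\cdots$ be the indices at which maximal runs of long steps begin. For $k\le k_0$, or for all $k$ if there is no long step, we have $m_k\le m_0+k\log2$. Write $\Phi_k=\Phi(m_k,s_k)$. By (27),
$$r^{-k_{l+1}}\Phi_{k_{l+1}}\le r^{-k_l}\Phi_{k_l}+O(k_{l+1}r^{-k_{l+1}}).$$
Since $\Phi\le10m$ and $\sum kr^{-k}<\infty$, we get $r^{-k_l}\Phi_{k_l}\le10m_0+O(1)$ for all $l$.

For any $k>k_0$, take the last $k_l<k$. The steps from $k_l$ to $k$ are $j\ge1$ long steps followed by $i\ge0$ short steps. By (26) and (28),
$$m_k\le L_1+O(k)\le r^j\Phi_{k_l}+O(k)=O(r^km_0).\qquad\square$$

Theorems 2.1 and 3.1 determine the optimal number of steps up to an additive constant.

**Corollary 3.1** *Let $\gamma=\kappa^2$, and fix a central pair of $(\mathcal P)$–$(\mathcal D)$ with sufficiently small gap. The least number of steps in which a predictor–corrector sequence from this pair reaches $\mu\le\varepsilon$ is*
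$$3\log_2\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

*Remark 3.1* By (6), the distance to the solution is at least a constant multiple of $\mu$, so the lower bound also applies to that distance. A congruence and a scalar rescaling take any central pair to $(I,I)$. The lower bound therefore also holds for an SDP started from $X^0=Y^0=I$.

The restriction $\sigma\notin(3/4,1)$ was used only to control $Q$ in (22). Setting $\gamma=0$ removes it, at the cost of a weaker conclusion.

**Theorem 3.2** *Let $\gamma=0$ and $0<\mu_0\le\kappa^4$. Arbitrarily close to the central pair with gap $\mu_0$, there are strictly feasible pairs from which every HKM sequence with $\mu_k\to0$ has order at most $\sqrt2$.*

*Proof* By (10), a balanced pair has
$$\xi=b(1+\kappa(1+x)),\qquad \pi=(x-\kappa^2b^2)(1+x).$$
The map $(b,x)\mapsto(\xi,\pi)$ is locally invertible at the central pair. For small $d>0$, we can therefore choose a balanced pair with $\xi=d$, $\pi=\mu_0+d$ and $\eta=u=\mu_0$, and with $x_i-a_i^2=\mu_0-d/4$ for $i=2,3$. Its gap is $\mu_0$, and it tends to the central pair as $d\to0$. It satisfies (12)–(14) with $M=d$ and $N=0$. Hence Proposition 3.2 applies along every HKM sequence from this pair, and $G$ and $z$ stay positive.

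Define $m,g,s$ as before, and put $f=2s+g-m$. Up to bounded additive errors, $m\le g\le2s\le f$. For a short step, (24) gives $g_+\le2s+O(1)$ and $s_+\le s+g-m+O(1)$. Therefore $f_+\le2f+O(1)$, while $m_+\le m+\log2$.

For a long step, (25) gives $s_+\le s$ and $m_+\le g_+\le2\min(m,s)$, again up to bounded errors. Hence
$$\begin{aligned}
m_+f_+&\le m_+(2s+g_+-m_+)+O(s+1)\\
&=2sg_+-(g_+-m_+)(2s-m_+)+O(s+1)\\
&\le4sm+O(s+1).
\end{aligned}$$

In both cases, $m_+f_+\le(2+O(1/m))\,mf$ once $m$ is large. Since $m_k\to\infty$ and $m_k^2=O(m_kf_k)$, we conclude that $\limsup m_k^{1/k}\le\sqrt2$. □

## 4 Conclusions

The behavior of off-central paths found by Sim and Zhao suggested a limit on the speed of HKM methods. We have found this limit for feasible predictor–corrector sequences started on the central path near the solution. Order $2^{1/3}$ per Newton step is attainable on every SDLCP satisfying Assumption 2.1. On one SDP of order 7, no choice of step lengths in $(0,1]$, of centering parameters in $[0,3/4]\cup\{1\}$, or of neighborhoods gives a higher order.

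When centering parameters in $(3/4,1)$ are allowed, and starting points near the central path are included, our results place the optimal order between $2^{1/3}$ and $2^{1/2}$. We have not determined its value. The lower bounds use a common primal-dual step length of at most one, as well as sign properties of the HKM equation. They do not cover longer steps, separate primal and dual step lengths, higher-order corrections, or the NT direction.

## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
2. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768 (1998)
3. Ji, J., Potra, F.A., Sheng, R.: On the local convergence of a predictor-corrector method for semidefinite programming. SIAM J. Optim. **10**, 195–210 (1999)
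4. Kojima, M., Shida, M., Shindoh, S.: Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math. Program. **80**, 129–160 (1998)
5. Kojima, M., Shida, M., Shindoh, S.: A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction. SIAM J. Optim. **9**, 444–465 (1999)
6. Kojima, M., Shindoh, S., Hara, S.: Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Optim. **7**, 86–125 (1997)
7. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. **8**, 59–81 (1998)
8. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)
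9. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. **3**, 131–155 (1994)
10. Potra, F.A., Sheng, R.: Superlinear convergence of interior-point algorithms for semidefinite programming. J. Optim. Theory Appl. **99**, 103–119 (1998)
11. Sim, C.-K.: Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems. arXiv:2211.08215 (2024)
12. Sim, C.-K., Zhao, G.: Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem. Math. Program. **110**, 475–499 (2007)
13. Yamashita, H., Yabe, H.: Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming. Math. Program. **132**, 1–30 (2012)
14. Zhang, Y., Tapia, R.A., Dennis, J.E.: On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms. SIAM J. Optim. **2**, 304–324 (1992)
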